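# Multiscale network analysis with an unknown hierarchy: near-best wavelet error from almost linearly many coefficients

Claude

*Autonomous unpublished manuscript*

**Abstract**—The tail-greedy unbalanced Haar transform, treelets and multiresolution matrix factorization all search for a hierarchy whose wavelets compress a given matrix. We show that such a search can be given a worst-case guarantee. Let $W$ be any $N\times N$ matrix. Suppose that some orthonormal wavelet basis on some binary tree, with at most $k$ scaling functions per cluster, approximates $W$ to squared error $\eta$ using $k$ coefficients per column. A randomized polynomial-time algorithm, working in exact arithmetic, then finds a tree and an orthonormal multiwavelet basis that reach squared error $(1+\varepsilon)\eta$. When $k$ and $1/\varepsilon$ are $N^{o(1)}$, it uses $N^{o(1)}$ scaling functions per cluster and $N^{1+o(1)}$ coefficients in total. No noise model, separation or conditioning is assumed. The guarantee extends to hierarchical matrices with unknown ordering. It also gives a consistent, wavelet-sparse estimate of a noisy network whose edge probabilities have this structure.

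## I. INTRODUCTION

Classical wavelets rely on a hierarchy that comes with the domain, such as the dyadic intervals of the line. A network has no such hierarchy, and its multiscale structure can be invisible until the nodes have been grouped correctly. The grouping must therefore be learned from the network. Can one efficiently find a hierarchy that compresses nearly as well as the best one? Can this be done when the structure is only approximate, and the remainder is arbitrary?

Kang, Fryzlewicz, Chu, Kramer and Kolaczyk [13] learn a hierarchy by merging nodes with similar columns in the adjacency matrix. Their tail-greedy unbalanced Haar (TGUH) transform extends that of [8]. They demonstrate compression of the network on a barbell graph, and leave denoising of the network itself for future work.

We consider an arbitrary real $N\times N$ matrix $W$, thought of as a weighted adjacency matrix. Our contribution is an algorithm that competes with all trees and all choices of filters at once. It matches their error at $k$ coefficients per column to within a factor $1+\varepsilon$, and it returns an actual tree and an orthonormal basis. For $k,1/\varepsilon=N^{o(1)}$, the price is a factor $N^{o(1)}$ in the number of coefficients and in the filter length.

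### A. Related work

Best-basis algorithms optimize over a library built on a *given* tree [7], [11]. Near-optimal approximation by hierarchical matrices [9] is also known for a given tree. Amsel et al. [2] come within a logarithmic factor of the best squared error for the hierarchically semi-separable format, and Yesypenko [21] treats $\mathcal H^2$ matrices.

Methods that choose the tree include TGUH, treelets [16], multiresolution matrix factorization (MMF) [14] and the geometry-oblivious fast multipole method [22]. They come with no worst-case comparison against the best tree. Hidden decompositions can be exploited provably in discrete settings, such as bounded rank-width [17] and bounded twin-width [15].

The closest worst-case result for real-valued data that we know is the dictionary learning algorithm of Bhaskara and Tai [4]. It competes with general dictionaries. However, it needs a norm bound on the coefficients, incurs an additive error $\varepsilon\|W\|_F^2$, and returns an unstructured dictionary. For multiscale dictionaries we obtain relative error, with no norm bound, from a fast orthonormal transform.

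Several of our tools are borrowed. Reweighting rows to cap their leverage is from [6], and its use to expose subspaces is in the spirit of [10]. We also use min-wise hashing [5], barycentric spanners [3], diagonal thresholding [12], greedy addition of atoms as in [4], and the multiwavelet construction of [1], [18].

Section II describes the bases and the algorithm. Section III states the results on compression and denoising, and Section IV applies them. Section V discusses what remains open. Proofs are in Section VI.

## II. LEARNING THE HIERARCHY

We write $A_i$ for the $i$-th row of $A$, $A[S,T]$ for a submatrix, and $f|_X$ for the vector $f$ with entries outside $X$ set to zero. A vector is *$(\sigma,\rho)$-sparse* if it is within Euclidean distance $\rho$ of a vector with at most $\sigma$ nonzero entries.

### A. Wavelet bases and width

Take a binary tree of clusters whose leaves are the $N$ nodes. Give each cluster $v$ a scaling space $U_v$ of vectors supported on $v$, with $\dim U_v\le r$. At a leaf, $U_v$ is the coordinate axis. If $v$ has children $v',v''$, we require $U_v\subseteq U_{v'}\oplus U_{v''}$, and the wavelets of $v$ are an orthonormal basis of the orthogonal complement of $U_v$ in this sum.

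Together with an orthonormal basis of the root's scaling space, the wavelets form an orthogonal matrix $\Psi$. We call it a *wavelet basis of multiplicity $r$*. Unbalanced Haar bases and full treelet bases have multiplicity one. On a balanced tree, $\Psi$ and $\Psi^\top$ can be applied in $O(Nr)$ operations.

Our benchmark generalizes matrices with piecewise constant columns.

**Definition II.1.** A matrix $B$ has *width at most $k$* if its rows can be ordered, and each column given at most $k$ *breakpoints* among the gaps between consecutive rows, so that
$$\operatorname{rank}B[S,T(S)^c]\le k\quad\text{for every interval $S$ of rows.}$$
Here $T(S)$ is the set of columns with a breakpoint inside $S$.

Width does not increase when rows are deleted, or when columns are deleted, repeated or rescaled. Among disjoint intervals, each column belongs to at most $k$ of the sets $T(S)$.

Suppose each column of $B$ combines at most $k$ elements of a wavelet basis of multiplicity $r$. Then $B$ has width at most $\max(3k,r)$, whatever the depth of the tree. To see this, order the leaves along the tree. For each wavelet used, place breakpoints at the two ends of its cluster and between its children. A basis vector with none of these inside $S$ restricts on $S$ to an element of $U_u|_S$, where $u$ is the smallest cluster containing $S$.

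### B. The procedure

The algorithm builds *tree models*. A tree model is a family of clusters of rows, any two nested or disjoint, in which each cluster carries some vectors in $\mathbb R^N$, called *atoms*. Each row is fitted by least squares on the atoms of the clusters containing it. The *size* of the model is the total number of nonzero entries in its atoms. Its *load* is the largest number of atoms available to one row.

Fix integers $k,h\ge1$ and $\varepsilon\in(0,1)$, and put
$$\kappa=k+\lceil 32\varepsilon^{-1}\log_2(32N/\varepsilon)\rceil. \tag{1}$$
The parameters $K_1,p,K_2,K$ below are of size $\kappa^{O(1)}$, with $K_1$ a power of two, and $\xi=\kappa^{-O(h^2)}$. They are fixed in this order in Section VI. All implied constants are absolute.

A *pass* takes an $n\times N$ matrix $A$, $n\le N$, and returns a tree model for some of its rows. If $n=1$, the row is its own atom. Otherwise let $b$ be the least power of two with $b^h\ge n$, so that $b\le2N^{1/h}$. Let $L\le h$ be the least integer with $b^L\ge n$.

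1) **Label.** Independently for each level $1\le t<L$, give each row a label and each label a subspace $F\subseteq\mathbb R^N$. Put $g=b^t$. If $g<K_1$, use one label and $F=\{0\}$. Otherwise proceed as follows.

   a) Draw $d_0=g/K_1$ columns of $A$ uniformly with replacement, and multiply them by $\sqrt{N/d_0}$. Call the result $Y$.

   b) Start with all rows active and $V_{d_0}=\mathbb R^{d_0}$. At stage $d=d_0,d_0/2,\dots,1$, let $z_i$ be the projection of the active row $Y_i$ on $V_d$. Put $a=d/(4n)$, $\mu=144/a$ and
   $$\Sigma=\sum_i u_i z_i^\top z_i,\qquad y_i=\sqrt{u_i}\,z_i(\Sigma+\mu I)^{-1/2}.$$
   Start from weights $u_i=1$. While some $\|y_i\|^2>a$, halve that $u_i$ and recompute. Rows that end with $u_i<1$ *leave* at this stage. The eigenvectors of $\Sigma$ with eigenvalue above $\mu$ span $V_{d/2}$.

   c) Rows $i,i'$ leaving at the same stage, possibly equal, are *neighbours* if $\langle y_i,y_{i'}\rangle^2\ge a^2/(32\kappa)$. Order the rows at random and label each by its first neighbour. Rows that never leave share one extra label.

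   d) For each label, draw $p$ of its rows uniformly with replacement. Let $F$ be the span of these rows of $A$.

   At level $0$ set $F=\{0\}$. At level $L$ each row has its own label, with $F=\operatorname{span}A_i$. The level-$t$ clusters are the classes of rows that agree in all labels of levels at most $t$.

2) **Initialize.** For a level-$t$ cluster $v$, $1\le t\le L$, let $H_v$ be the sum of the subspaces of its labels at levels $t-1$ and $t$. Let $Z_v$ be the set that Lemma VI.3 gives for $H_v$ and $\sigma=\lceil2K_2N/b^{t-1}\rceil$. The initial atoms of $v$ are a basis of $H_v|_{Z_v}$. Delete the rows whose residual has norm above $K$.

3) **Fit.** Reset each cluster to the initial atoms of the step 2 cluster of the same level that contains it. Put $\sigma_t=KN/b^{t-1}$ and $\theta=\xi/(bK^4)$. With $R$ the current residual matrix and $v$ a level-$t$ cluster, let
   $$C_v=\Big\{j:\sum_{i\in v}R_{ij}^2\ge\theta|v|/\sigma_t\Big\}.$$
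   While some $v$ has $\|R[v,C_v]\|_{\rm op}^2>\theta|v|$, add the top right singular vector of this submatrix to the atoms of $v$, and refit.

4) **Split.** Choose uniformly a level $t$ and a power of two $\lambda\in[K^{-8}/(2N),K^2]$. Order the columns at random. Give each row $i$ a further level-$t$ label, namely the first column $j$ with $R_{ij}^2\ge\lambda$, or a null label if there is none. This refines the clusters of levels $t,\dots,L$.

5) **Repeat and prune.** Alternate steps 3 and 4, ending with step 3, with the number of splits drawn uniformly from $\{0,\dots,h^2\}$. Then simultaneously delete all level-$t$ clusters with fewer than $\xi n/(4hb^t)$ rows, for every $t$, together with their rows.

A pass is only asked to fit a small fraction of the rows well. Algorithm 1 combines many passes.

---

**Algorithm 1** Learning a wavelet basis for a network

**Input:** $W,k,h,\varepsilon$ and a target squared error $\eta>0$.

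1. Set $\hat W=0$. Throughout, let $\varphi_i=\min(\|W_i-\hat W_i\|^2,2\eta)$ and $\Phi=\sum_i\varphi_i$.
2. **While** $\Phi>(1+\varepsilon)\eta$:
   - Choose uniformly a power of two $\omega$ such that $(\omega/2,\omega]$ meets $[\varepsilon\Phi/(8N),\Phi]$.
   - Run a pass on the rows $W_i/\sqrt\omega$ with $\varphi_i\in(\omega/2,\omega]$, if there are any.
   - Move the rows that the rescaled model improves to that model, provided this lowers $\Phi$ by at least $\xi\Phi/\kappa^2$.
3. Order the rows so that all clusters in use are intervals. Build $\Psi$ from the scaling spaces (3) in Section VI-A.

---

The two kinds of labels play different roles. Step 1 handles structure far above the error level, however badly conditioned it is. It reduces the residual of some rows to $\kappa^{O(1)}$ times that level. Steps 3 and 4 remove the remaining factor. When the fit is not yet near-optimal, the large entries of the residual point to a missing cluster. A split can shrink the useful set of rows by a factor $\kappa^{O(1)}$, so it is essential that at most $h^2$ splits are needed.

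## III. COMPRESSING AND DENOISING NETWORKS

We count exact arithmetic operations and treat a singular value decomposition as having polynomial cost.

**Theorem III.1.** *There is an absolute constant $C$ with the following property. Let $N\ge2$, $W\in\mathbb R^{N\times N}$, $k,h\ge1$, $\varepsilon\in(0,1)$ and $\eta>0$, and let $\kappa$ be as in (1). Suppose that $\|W-B\|_F^2\le\eta$ for some $B$ of width at most $k$.*

*From $W,k,h,\varepsilon,\eta$ alone, a randomized algorithm computes a wavelet basis $\Psi$ on a balanced tree, of multiplicity at most $N^{1/h}\kappa^{Ch^2}$, such that keeping at most*
$$N^{1+4/h}\kappa^{Ch^2}$$
*entries of $\Psi^\top W$ reconstructs $W$ with squared Frobenius error at most $(1+\varepsilon)\eta$. The expected time is bounded by a fixed polynomial in $N$ and $\log(2+\|W\|_F^2/\eta)$.*

For $\kappa\le N$, the choice $h=\lceil(\log N/\log\kappa)^{1/3}\rceil$ bounds both the multiplicity and the average number of coefficients per column by
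$$\exp\!\big(O\big((\log N)^{2/3}(\log\kappa)^{1/3}\big)\big). \tag{2}$$
This is $N^{o(1)}$ whenever $k$ and $1/\varepsilon$ are. The approximation can then be stored, and multiplied by a vector, at cost $N^{1+o(1)}$.

The same conclusion holds for the two-sided transform $\Psi^\top W\Psi$ used in [13]. Indeed, a coordinate vector has only $O(r\log N)$ coefficients in a balanced basis of multiplicity $r$.

The optimal error need not be known. One can try values of $\eta$ on a geometric grid, down to any floor $\eta_0>0$, using repeated time-limited runs. With high probability this gives squared error at most $(1+\varepsilon)^2\max(\eta_0,\inf_B\|W-B\|_F^2)$.

We next consider a network observed with noise. Let $\Theta\in[0,1]^{N\times N}$ be symmetric. Let $W$ be the adjacency matrix of a graph whose edges $\{i,j\}$, $i\ne j$, are present independently with probabilities $\Theta_{ij}$.

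**Corollary III.2.** *Suppose $\Theta$ has width at most $k=N^{o(1)}$, with $k$ known. There is a randomized polynomial-time estimator $\hat\Theta$ with $N^{1+o(1)}$ nonzero coefficients in a learned wavelet basis of multiplicity $N^{o(1)}$, such that*
$$N^{-2}\|\hat\Theta-\Theta\|_F^2=O(k/\sqrt N)$$
*with probability tending to one.*

This includes a network of small width observed with constant rates of false and missed edges, as in the simulations of [13]. The rate comes from spectral thresholding [20]. What Theorem III.1 adds is the hierarchy and the almost linear representation.

## IV. APPLICATIONS

In this section $k$ and $1/\varepsilon$ are $N^{o(1)}$, so the output has $N^{1+o(1)}$ coefficients.

### A. Haar bases, treelets and MMF

By Section II-A, Theorem III.1 competes with the $k$-term approximation of the columns of $W$ in every unbalanced Haar basis and every treelet basis. No rule for choosing merges or rotation angles can beat it at that sparsity by more than a factor $1+\varepsilon$. Rectangular data matrices are covered by padding with zeros.

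A second-order Jacobi MMF [14] repeatedly rotates two active coordinates and retires one of them. It approximates $W$ by a symmetric matrix $B$ that is diagonal in the resulting basis, apart from a core on the last $k$ active coordinates. The rotations form a forest of $k$ trees. Each subtree $v$ satisfies $\operatorname{rank}B[v,v^c]\le1$, since every column of this block is a multiple of the scaling function of $v$.

Order the leaves with the larger child first. Every prefix is then a union of at most $k+\log_2N$ subtrees. Hence $\operatorname{rank}B[S,S^c]\le2(k+\log_2N)$ for every interval $S$. Giving column $j$ breakpoints on both sides of row $j$ shows that $B$ has width at most $2(k+\log_2N)$. The algorithm therefore comes within $1+\varepsilon$ of the squared error of the globally optimal such factorization, of any depth.

### B. Hierarchical matrices without their geometry

Suppose that, after reordering, $B$ is partitioned into blocks of rank at most $r$ whose row sets are intervals. Suppose also that each row and each column meets at most $c$ blocks. For an $\mathcal H$-matrix [9], $c$ is bounded by the sparsity constant times the number of levels.

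Place breakpoints at the block boundaries. The columns outside $T(S)$ are then covered by at most $c$ blocks whose rows contain $S$, so $B$ has width at most $rc$. When $rc=N^{o(1)}$, the algorithm thus matches the best such approximation over all orderings and partitions, to within $1+\varepsilon$.

## V. DISCUSSION & FUTURE RESEARCH

The hierarchy behind a multiscale transform can be learned in polynomial time, with almost no loss in error, from any matrix. The guarantee has three limitations. The benchmark has a budget for each column, not merely in total. The output uses multiwavelets even when the benchmark is a Haar basis. The exponents are large, so we make no claim of practical speed.

It would be interesting to replace (2) by a polynomial in $\kappa$, and to learn whether a simple merging rule such as TGUH can be modified to give a similar guarantee. Competing with arbitrary sparse two-sided expansions also remains open.

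## VI. PROOFS

We repeatedly use that a random variable in $[0,1]$ with mean at least $q$ is at least $q/2$ with probability at least $q/2$.

### A. Proof of Theorem III.1

*Proof.* If $\kappa^{Ch^2}\ge N$, return any balanced Haar basis and all coefficients. Otherwise $h\le\log_2N\le\kappa$, all parameters are polynomially bounded in $N$, and we run Algorithm 1.

Put $e_i=\|W_i-B_i\|^2$. While $\Phi>(1+\varepsilon)\eta$, we have $\sum_i(\varphi_i-e_i)\ge\varepsilon\Phi/2$. Call row $i$ *improvable* if
$$\varphi_i\ge\varepsilon\Phi/(8N)\quad\text{and}\quad e_i\le(1-\varepsilon/8)\varphi_i .$$
The other rows contribute at most $\varepsilon\Phi/4$ to the sum. So the improvable rows have total $\varphi_i$ at least $\varepsilon\Phi/4$.

There are $J\le\log_2(32N/\varepsilon)$ choices of $\omega$. For one of them, the improvable rows with $\varphi_i\in(\omega/2,\omega]$ have total at least $\varepsilon\Phi/(4J)$. Let $n$ count all rows in this range. Then
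$$\varepsilon\Phi/(4J)\le n\omega\le2\Phi,$$
and at least $\varepsilon n/(8J)\ge n/\kappa$ of these rows are improvable. They have $e_i\le\omega$, so Lemma VI.1 applies.

With probability $\kappa^{-O(h^2)}$, the pass therefore gives $\xi n/4$ rows a squared error of at most
$$e_i+\omega/\kappa\le\varphi_i-\varepsilon\omega/32 .$$
This lowers $\Phi$ by at least $\xi\varepsilon^2\Phi/(512J)\ge\xi\Phi/\kappa^2$.

Initially $\Phi\le2N\eta$. So at most $1+\kappa^2\xi^{-1}\ln(2N)=\kappa^{O(h^2)}$ models are accepted, and the expected number of passes is $\kappa^{O(h^2)}$. At the end $\Phi<2\eta$, so no $\varphi_i$ is truncated and $\|W-\hat W\|_F^2=\Phi\le(1+\varepsilon)\eta$.

Restrict each accepted model to the rows that finally use it. These row sets are disjoint. Their union is thus a tree model of load at most $r=N^{1/h}\kappa^{O(h^2)}$ and size at most $N^{1+3/h}\kappa^{O(h^2)}$. Order the rows so that its clusters are intervals. Then
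$$\hat W=\sum_\alpha x_\alpha c_\alpha,$$
where the row vector $c_\alpha$ is an atom and the column vector $x_\alpha$ is supported on that atom's cluster $I_\alpha$.

Bisect the ordered rows recursively. For each resulting interval $I$ with $|I|\ge2$, put
$$U_I=\operatorname{span}\{x_\alpha|_I: I\subseteq I_\alpha\}. \tag{3}$$
These spaces have dimension at most $r$ and are nested as Section II-A requires. They define $\Psi$.

The wavelets of $I$ are orthogonal to $x_\alpha$ if $I\subseteq I_\alpha$ or $I\cap I_\alpha=\emptyset$. This leaves at most two intervals at each depth, so $\Psi^\top x_\alpha$ has $O(r\log N)$ nonzero entries. Hence $\Psi^\top\hat W$ has at most $N^{1+4/h}\kappa^{O(h^2)}$ nonzero entries. Keeping the same number of largest entries of $\Psi^\top W$ gives an error no larger than that of $\hat W$. ∎

### B. Analysis of one pass

**Lemma VI.1.** *A pass returns a tree model of load at most $b\kappa^{O(h^2)}$ and size at most $Nb^3\kappa^{O(h^2)}$, in time polynomial in $N$ and $\log(2+\|A\|_F)$.*

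*Suppose that $A_i=B_i+E_i$ with $\|E_i\|\le1$ on a set $P$ of at least $n/\kappa$ rows, where $(B_i)_{i\in P}$ has width at most $\kappa$. Then, with probability at least $\kappa^{-O(h^2)}$, at least $\xi n/4$ rows of $P$ are retained and have squared residual at most $\|E_i\|^2+1/\kappa$.*

The rows outside $P$ are arbitrary. For $g$ a power of two, let $\mathcal S_g$ be the partition of $P$ into $g$ possibly empty intervals, obtained by repeated bisection in the order of Definition II.1. For $g\le n$, each interval has at most $2n/g$ rows.

*Proof.* Each atom that step 3 adds to $v$ lowers $\sum_{i\in v}\|R_i\|^2\le K^2|v|$ by at least $\theta|v|$. So a level-$t$ cluster gains at most $K^2/\theta$ atoms, each with at most $K^2\sigma_t/\theta$ nonzero entries. For $K$ large, its initial atoms obey the same bounds. At most $4hb^t/\xi$ level-$t$ clusters survive step 5. This gives the load and size. It also gives the time, since step 1 is bounded in Section VI-C.

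*A consistent set of rows.* For $i\in P$, let $S_t(i)\in\mathcal S_{b^t}$ contain $i$. Put $T_t(i)=T(S_t(i))$ for $t\ge1$, and let $T_0(i)$ be the set of all columns. These sets decrease to $T_L(i)=\emptyset$.

Since $\sum_{S\in\mathcal S_g}|T(S)|\le\kappa N$, at each level $t<L$ at most $n/(4\kappa^2)$ rows violate
$$|T_t(i)|\le8\kappa^3N/b^t. \tag{4}$$
We use the term *served* from Lemma VI.2. By that lemma and $L\le\kappa$, at least $n/(4\kappa)$ rows satisfy (4) throughout and are served with probability at least $1/K_2$ at each level $1\le t<L$.

The served rows of an interval of $\mathcal S_{b^t}$ carry at most $2K_2$ different level-$t$ labels. For the analysis, select one of these uniformly in each interval. Let $\mathcal L$ consist of the rows that satisfy (4) and, at every level $1\le t<L$, are served and carry the selected label.

The levels are independent, so $|\mathcal L|\ge n\kappa^{-O(h)}$ with probability at least $\kappa^{-O(h)}$. The set $\mathcal L$ has the following property.

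> **(C)** For every $t$, rows of $\mathcal L$ in the same interval of $\mathcal S_{b^t}$ lie in the same level-$t$ cluster.

*The part missed by the initial atoms.* Let $i\in\mathcal L$, and let $v_t(i)$ be its level-$t$ cluster in step 2. Let $f_i^t$ be the vector that serves it at level $t$, with $f_i^0=0$ and $f_i^L=A_i$. The difference $f_i^t-f_i^{t-1}$ lies in $H_{v_t(i)}$ and is $(2K_2N/b^{t-1},2K_2)$-sparse. Put
$$\hat f_i^t=\sum_{s=1}^t(f_i^s-f_i^{s-1})|_{Z_{v_s(i)}} .$$
This is a combination of the initial atoms of $v_1(i),\dots,v_t(i)$, and Lemma VI.3 gives $\|\hat f_i^t-f_i^t\|\le\kappa^{O(1)}$. In particular, row $i$ survives step 2 when $K$ is large. Moreover $\|B_i-\hat f_i^L\|\le\kappa^{O(1)}$, and $B_i-\hat f_i^t$ is $(K_2N/b^t,\kappa^{O(1)})$-sparse for $t<L$.

The sets $X_\ell=T_{\ell-1}(i)\setminus T_\ell(i)$, $1\le\ell\le L$, partition the columns. For $\ell\le t$, the vector $(B_i-\hat f_i^t)|_{X_\ell}$ lies in a space of dimension $\kappa^{O(1)}$ determined by the pair $(S_\ell(i),v_t(i))$. Lemma VI.3 gives a set $Z^{\ell,t}$, determined by the same pair and of size at most $\kappa^{O(1)}N/b^t$, such that
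$$\Gamma_i^{\ell,t}=(B_i-\hat f_i^t)|_{X_\ell\setminus Z^{\ell,t}}$$
has norm $\kappa^{O(1)}$. For $t=L$ we take $Z^{\ell,L}=\emptyset$.

Define the *piece of type $(\ell,t)$* by
$$G_i^{\ell,\ell}=\Gamma_i^{\ell,\ell},\qquad G_i^{\ell,t}=\Gamma_i^{\ell,t}-\Gamma_i^{\ell,t-1}\quad(t>\ell).$$
The first is supported in $T_{\ell-1}(i)$, which is bounded by (4). The second vanishes outside $Z_{v_t(i)}\cup Z^{\ell,t}\cup Z^{\ell,t-1}$. We can therefore fix $K=\kappa^{O(1)}$, with $K\ge64\kappa^9$, so that:

- $B_i-\hat f_i^L=\sum_{\ell\le t}G_i^{\ell,t}$, and each piece has norm at most $K$.
- The pieces of type $(\ell,t)$ belonging to one pair $(S_\ell(i),v_t(i))$ span a space $\mathcal G$ of dimension at most $K$. This space is supported on at most $\sigma_t$ columns, all in $T_{\ell-1}(i)$.

There are at most $h^2$ types. The pieces and the spaces $\mathcal G$ stay fixed from now on, while $\mathcal L$ will shrink.

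*After a fit.* Put $\delta=1/(2\kappa^3)$. Call $i\in\mathcal L$ *finished* if $\langle R_i,G_i^{\ell,t}\rangle\le\delta$ for every type. The residual $R_i$ is orthogonal to the atoms available to row $i$. So a finished row satisfies
$$\|R_i\|^2=\langle R_i,A_i-\hat f_i^L\rangle\le\|R_i\|\|E_i\|+h^2\delta,$$
and hence
$$\|R_i\|^2\le\|E_i\|^2+1/\kappa. \tag{5}$$

Let $v$ be a level-$t$ cluster, and let $c$ be a unit vector with at most $\sigma_t$ nonzero entries. Split $c$ into its parts on and off $C_v$. The stopping rule controls the first part, and the definition of $C_v$ controls the second. Each contributes at most $\sqrt{\theta|v|}$ in norm, so
$$\sum_{i\in v}\langle R_i,c\rangle^2\le4\theta|v|. \tag{6}$$

Call type $(\ell,t)$ *located* if, in each level-$t$ cluster, the rows of $\mathcal L$ meet at most $\kappa b$ intervals of $\mathcal S_{b^\ell}$. Types with $\ell=1$ are always located. A located type stays located when clusters split or $\mathcal L$ shrinks.

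For a located type, apply (6) to orthonormal bases of the spaces $\mathcal G$. This gives
$$\sum_{i\in\mathcal L}\langle R_i,G_i^{\ell,t}\rangle^2\le4\kappa bK^3\theta n .$$
By the choice of $\theta$, fewer than $\xi n/(2h^2)$ rows of $\mathcal L$ have $\langle R_i,G_i^{\ell,t}\rangle>\delta$.

As long as $|\mathcal L|\ge\xi n$, we thus have two alternatives. Either half of $\mathcal L$ is finished, or some unlocated type $(\ell,t)$ has $\langle R_i,G_i^{\ell,t}\rangle>\delta$ on at least $|\mathcal L|/(2h^2)$ rows.

*A split locates a new type.* Consider a row $i$ in the second alternative. Let $\pi_j$ be the diagonal entries of the orthogonal projector onto its space $\mathcal G$. Then $\sum_j\pi_j\le K$ and $|G^{\ell,t}_{ij}|\le K\sqrt{\pi_j}$, so
$$\sum_j|R_{ij}|\sqrt{\pi_j}>\delta/K .$$
Discard the terms with $\sqrt{\pi_j}<K^{-4}|R_{ij}|$, those with $\sqrt{\pi_j}>K^4|R_{ij}|$, and those with $R_{ij}^2<K^{-8}/N$. Since $\|R_i\|\le K$, each group contributes at most $K^{-2}$. At least $\delta/(2K)$ remains.

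Group the remaining terms by the power of two $\lambda$ with $R_{ij}^2\in[\lambda,2\lambda)$. There are $O(\kappa)$ groups, and each term is at most $2K^4\lambda$. For some $\lambda$, therefore, the sets
$$D_i=\{j:R_{ij}^2\ge\lambda\},\qquad D_i'=\{j:\pi_j\ge\lambda K^{-8}\}$$
share at least $\kappa^{-O(1)}/\lambda$ elements. Their sizes are at most $K^2/\lambda$ and $K^9/\lambda$. In a random order they have the same first element with probability at least $\kappa^{-O(1)}$.

One value of $\lambda$ works for a fraction $\Omega(1/\kappa)$ of these rows. Step 4 picks this $\lambda$ and this $t$ with probability at least $\kappa^{-O(1)}$. Replace $\mathcal L$ by those of these rows whose new label is the first element of $D'_i$. With probability at least $\kappa^{-O(1)}$, this keeps a fraction $\kappa^{-O(1)}$ of $\mathcal L$.

The set $D_i'$ depends only on $\lambda$ and the pair $(S_\ell(i),v_t(i))$, so (C) is preserved. The new label is a column of $T_{\ell-1}(i)$, with $\ell\ge2$. A column lies in $T(S)$ for at most $\kappa$ intervals $S\in\mathcal S_{b^{\ell-1}}$, and each of these contains $b$ intervals of $\mathcal S_{b^\ell}$. So $(\ell,t)$ is now located.

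*Conclusion.* The second alternative can occur at most $h^2$ times. The losses just computed do not depend on $\xi$ or $\theta$. We may therefore fix $\xi=\kappa^{-O(h^2)}$ so that $|\mathcal L|\ge\xi n$ after $h^2$ successful splits.

With probability at least $\kappa^{-O(h^2)}$, all the required splits succeed and step 5 stops at a fit where half of $\mathcal L$ is finished. By (C), $\mathcal L$ meets at most $b^t$ clusters of level $t$. So pruning removes at most $\xi n/4$ of its rows. At least $\xi n/4$ finished rows remain, and they satisfy (5). ∎

### C. Analysis of one level

Keep the hypotheses of Lemma VI.1, and fix a level with $g=b^t<n$. A row $i\in S\in\mathcal S_g$ is *served* if both of the following hold:

- at least $n/(K_2g)$ rows of $S$ carry its label;
- $A_i-f$ is $(K_2N/g,K_2)$-sparse for some $f$ in the subspace of its label.

**Lemma VI.2.** *For suitable $K_1,p,K_2=\kappa^{O(1)}$, all but at most $n/(2\kappa^2)$ rows of $P$ are served with probability at least $1/K_2$.*

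*Proof.* If $g<K_1$, every row of $P$ is served once $K_2\ge\max(K_1,2\kappa)$. Assume $g\ge K_1$, and fix any $P'\subseteq P$ with $|P'|\ge n/(2\kappa^2)$. We show that the expected number of served rows in $P'$ is at least $n/K_2$. The lemma follows, since $P'$ then cannot consist of rows served with probability below $1/K_2$.

*The column sample.* On the rows of $P$, write $Y=B'+E'$ for the sampled and rescaled matrices. By Markov's inequality, $\sum_{i\in P'}\|E'_i\|^2\le2|P'|$ with probability at least $1/2$. In that case at least $n/(4\kappa^2)$ rows of $P'$ have $\|E_i'\|\le2$.

Consider the sets $X=\{j:|w_j|>\tau\}$, where $w$ combines at most $p+1$ rows of $A$. For a fixed choice of rows, $X$ is determined by the signs of $2N$ linear forms in $p+2$ variables. So there are $N^{O(p)}$ such sets in all. By Chernoff's bound and a union bound, with probability at least $9/10$ they all satisfy
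$$|X|\le\frac N{d_0}\big(2\,\#\{\text{draws in }X\}+O(p\log N)\big). \tag{7}$$
Both events hold with probability at least $2/5$, and we condition on such a sample.

*The reweighting.* Halving $u_i$ leaves $\|y_i\|^2>a/2$ and does not decrease any other $\|y_{i'}\|^2$. It also multiplies $\det(I+\Sigma/\mu)\ge1$ by at most $1-a/2$. So a stage ends after $O(n\log(2+\|Y\|_F^2))$ halvings. At that point
$$\sum_i y_i^\top y_i\preceq I,\qquad a/2\le\|y_i\|^2\le a\ \text{ for the rows that leave.} \tag{8}$$

The eigenvalues $\nu$ of $\Sigma$ satisfy $\sum_\nu\nu/(\nu+\mu)=\sum_i\|y_i\|^2\le an=d/4$. Hence $\dim V_{d/2}\le d/2$, and the eigenvalues not exceeding $\mu$ sum to at most $2\mu an=288n$.

Let $\rho_i=Y_i-z_i$ at the stage where row $i$ leaves, and $\rho_i=Y_i$ if it never leaves. The spaces $V_d$ are nested and end in $\{0\}$, and there are at most $\kappa$ stages. Rows that stay have weight one, so Pythagoras gives
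$$\sum_i\|\rho_i\|^2\le288\kappa n .$$
Put $\varrho=48\kappa^{3/2}$. At most $n/(8\kappa^2)$ rows have $\|\rho_i\|>\varrho$. So there is a set $P_1\subseteq P'$ of at least $n/(16\kappa^3)$ rows, with $\|E_i'\|\le2$ and $\|\rho_i\|\le\varrho$, which either all leave at one stage $d$ or all never leave.

*Teams.* We construct disjoint subsets of $P_1$, called teams, with the following properties.

- Each team has a single label, and different teams have different labels.
- Each interval of $\mathcal S_g$ meets at most one team.
- The rows $Y_i$ of a team are within $6+\varrho$ of one subspace of dimension at most $\kappa$.
- The expected total size of the teams is at least $n/K_3$, where $K_3=\kappa^{O(1)}$.

If the rows of $P_1$ never leave, take $P_1$ as the only team.

Otherwise use the partition $\mathcal S_{K_1d}$, which is equal to or coarser than $\mathcal S_g$. Let the columns of $V$ be an orthonormal basis of $V_d$, and identify $z_i$ with $Y_iV$. For an interval $I$ of this partition, let $T$ index the sampled columns with a breakpoint inside $I$, and let $V_T$ be the corresponding rows of $V$.

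The numbers $\|V_T\|_F^2$ sum over $I$ to at most $\kappa d$. So the intervals with $\|V_T\|_F>1/\varrho$ contain at most $2\kappa\varrho^2n/K_1$ rows. Choose $K_1$ of order $\kappa^7$ so that this is at most $n/(32\kappa^3)$. Remove these rows from $P_1$. At least $n/(32\kappa^3)$ rows remain; call this set $P_2$.

For $i\in P_2\cap I$, substitute $Y_{i,T}=z_iV_T^\top+\rho_{i,T}$ in $z_i=Y_{i,T^c}V_{T^c}+Y_{i,T}V_T$. This gives
$$z_i(\mathrm{Id}-V_T^\top V_T)=B'_{i,T^c}V_{T^c}+E'_{i,T^c}V_{T^c}+\rho_{i,T}V_T .$$
The first term on the right lies in a space of dimension at most $\kappa$ that depends only on $I$. The other two have norms at most $2$ and $1$. The matrix on the left has an inverse of norm at most $2$. Hence the $z_i$, $i\in P_2\cap I$, are within distance $6$ of one subspace of dimension at most $\kappa$. The corresponding $Y_i$ are within $6+\varrho$ of it.

The $y_i$ are then within squared distance $36/\mu=a/4$ of the image of that subspace. By (8), their projections on the image have squared norm at least $a/4$. With $s=|P_2\cap I|$, Cauchy–Schwarz gives
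$$\sum_{i,i'\in P_2\cap I}\langle y_i,y_{i'}\rangle^2=\Big\|\sum_{i\in P_2\cap I}y_i^\top y_i\Big\|_F^2\ge\frac{s^2a^2}{16\kappa}.$$
Each term is at most $a^2$. So at least $s^2/(32\kappa)$ ordered pairs in $P_2\cap I$ are neighbours. On the other hand, (8) shows that a row leaving at this stage has at most $32\kappa/a=128\kappa n/d$ neighbours in all.

Let the team of $I$ consist of the rows of $P_2\cap I$ whose label is the first element of $P_2\cap I$ in the random order. Row $i$ joins it whenever a neighbour $i'\in P_2\cap I$ comes first among the neighbours of $i$ together with $P_2\cap I$. For different $i'$ these events are disjoint, and each has probability at least $d/(130\kappa n)$. Since $\sum_Is^2\ge|P_2|^2/(K_1d)$, the expected total size is at least
$$\frac{|P_2|^2}{K_1d}\cdot\frac1{32\kappa}\cdot\frac d{130\kappa n}\ge\frac n{K_3}.$$

*Serving the teams.* Put $\zeta=1/(6K_3)$ and $p=\lceil\kappa/\zeta^2\rceil$. At most $\zeta n$ team rows lie in intervals of $\mathcal S_g$ with fewer than $\zeta n/g$ team rows. At most $\zeta n$ lie in teams that make up less than a fraction $\zeta$ of the rows with their label.

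Take a team that makes up at least this fraction, and a uniform row $i$ in it. Suppose $m$ of the $p$ draws in step 1d fall in the team. Project these $m+1$ rows of $Y$ on the team's subspace. Choose among the projections a basis of their span with maximal volume, breaking ties at random.

By exchangeability, row $i$ is in this basis with probability at most $\mathbb E[\kappa/(m+1)]\le\kappa/(\zeta p)\le\zeta$. Otherwise Cramer's rule expresses its projection through at most $\kappa$ drawn rows, with coefficients $x_{i'}\in[-1,1]$. Then
$$\Big\|Y_i-\sum_{i'}x_{i'}Y_{i'}\Big\|\le Q:=(\kappa+1)(6+\varrho). \tag{9}$$
So, in expectation, at least $n/K_3-3\zeta n=n/(2K_3)$ rows satisfy (9) and share their label with at least $\zeta n/g$ rows of their interval.

For such a row, put $w=A_i-\sum_{i'}x_{i'}A_{i'}$. By (7) and (9), for every $\tau>0$,
$$\#\{j:w_j^2>\tau\}\le2Q^2/\tau+O(p\log N)\,N/d_0 .$$
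Thus at most $\kappa^{O(1)}N/g$ entries have $w_j^2>d_0/N$. Integrate the same bound over $1/N\le\tau\le d_0/N$, and use the trivial bound $N$ for smaller $\tau$. The other entries then have total square at most $1+2Q^2\ln N+O(p\log N)$.

For a large enough $K_2=\kappa^{O(1)}$, all these rows are served. Their unconditional expected number is at least $n/(5K_3)\ge n/K_2$. ∎

**Lemma VI.3.** *Given an $m$-dimensional subspace $H\subseteq\mathbb R^N$ and an integer $\sigma\ge1$, one can compute in polynomial time a set $Z$ of at most $2m\sigma$ coordinates such that every $(\sigma,\rho)$-sparse $f\in H$ satisfies $\|f|_{Z^c}\|^2\le(4m+1)\rho^2$.*

*Proof.* Regard the coordinates as linear functionals on $H$. From any finite set of vectors in dimension $m$, one can select at most $m$ that represent all the others with coefficients in $[-2,2]$, in polynomial time [3]. Make such a selection $2\sigma$ times, each time among the coordinates not yet selected. Let $Z$ be the union. If the coordinates run out, or all remaining ones vanish on $H$, we can stop and the claim is trivial.

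Write $f=s+e$, where $s$ has at most $\sigma$ nonzero entries and $\|e\|\le\rho$. At least $\sigma$ of the selections avoid the support of $s$. On one of them, $f$ has squared norm at most $\rho^2/\sigma$. Hence $f_j^2\le4m\rho^2/\sigma$ for all $j\notin Z$. Use this bound on the support of $s$, and $f=e$ elsewhere. ∎

### D. Proof of Corollary III.2

*Proof.* For an absolute constant $C_0$, we have $\|W-\Theta\|_{\rm op}\le C_0\sqrt N$ with probability tending to one [19, Sec. 4.4]. Let $\tilde W$ retain the singular components of $W$ above $2C_0\sqrt N$. On this event, the oracle inequality for singular value thresholding [20] states that
$$\|\tilde W-\Theta\|_F^2\le C_1\min_M\big(N\operatorname{rank}M+\|\Theta-M\|_F^2\big)$$
for an absolute constant $C_1$.

Split the rows, in the order of Definition II.1, into at most $\lceil\sqrt N\rceil$ intervals $S$ of at most $\lceil\sqrt N\rceil$ rows. Obtain $M$ from $\Theta$ by setting all blocks $S\times T(S)$ to zero. Then $\operatorname{rank}M\le k\lceil\sqrt N\rceil$, and at most $kN\lceil\sqrt N\rceil$ entries have changed. So $\|\tilde W-\Theta\|_F^2\le\eta:=4C_1kN^{3/2}$.

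Apply Theorem III.1 to $\tilde W$ with this $\eta$, with $\varepsilon=1/2$, and with $h$ as in (2). Stop and return zero if the run exceeds $N$ times its expected time bound. The triangle inequality gives the result. ∎
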